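# On a Short Convergence Proof for Distributed Stochastic Approximation of Max-Min Fair Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the asynchronous algorithm of Abraham and Kumar for sharing randomly varying link capacities among flows with fixed routes and minimum rate guarantees. We give a short, self-contained proof of their theorem that the rates converge almost surely to the max-min fair rates. The proof works directly with the limit points of the iterates, and uses neither the ODE method nor the centralized computation of the fair rates. We assume feasible guarantees, bounded delays, bounded martingale noise with a vanishing bias, Robbins-Monro gains, infinitely many updates at every link, and truncation levels that do not exclude the fair rates. The original conditions on update frequencies, on ratios of gains, and on uniqueness of the link parameters are not needed for convergence of the rates.

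## 1 Introduction

Suppose that several elastic sessions, each with a fixed route and a guaranteed minimum rate, compete for links whose available capacities fluctuate at random. Every link advertises one number, its *link control parameter* (LCP). A session sends at the smallest LCP on its route, or at its guaranteed rate if that is larger. A link raises its LCP when it sees spare capacity and lowers it when it sees overload. The question is whether the rates approach the max-min fair allocation. A proof has to cope with three features.

- The links update at different times, using noisy measurements and delayed information.
- The link that limits a session can change over time, and several links may tie for this role.
- A session held at its guarantee may send faster than its links advertise.

The update rule, with a fixed gain, goes back to Hayden [9], and Mosely [12] studied asynchronous versions. Abraham and Kumar [2, 3] introduced decreasing gains to deal with random capacities, and their convergence theorem is Theorem 4.1 of [1]. Their proof has two stages. The first, which is sketched there, replaces the iteration by a differential equation, using Borkar's theory of asynchronous stochastic approximation [6]. The second proves that the solutions of this equation converge. It follows a centralized algorithm for the fair rates, forms two partitions of the sessions, and compares each link with auxiliary differential equations. Sessions held at their guarantees require a second induction inside the first.

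Related results are known for deterministic models. Charny, Clark and Jain [7] analyse a different explicit rate scheme one bottleneck level at a time. Lestas et al. [11] prove global stability for two max-min controllers without delays. The shortest related argument that we know is that of Voice and Raina [14, Theorem 2.1], for a fluid model of the Rate Control Protocol with no noise, delays or minimum rates. They compute the smallest fair share, show by estimates involving the gap to the other shares that some rates converge to it, and repeat on a smaller, perturbed network. To reach the theorem of [1] in this way one would still have to treat the minimum rates and justify the passage to a differential equation.

Our proof has two steps. The first shows that the set of limit points of the LCP vector has two extremal properties. The second shows, from the definition of fairness alone, that these properties force every limit point to give the fair rates. The second step is static. It has no error terms, fair share calculations or reduced networks, and it needs no separate induction for the minimum rates. The probabilistic input is the convergence of $L^2$-bounded martingales. Since we never compare the speeds of two links, the hypotheses that relate them disappear. The same proof covers the differential equation of [1].

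Several ingredients are borrowed. Treating the smallest rates first is the usual idea in this subject [4, 7]. Deriving an upper bound on one rate from lower bounds on the others, while handling tied links together, is done in both [1] and [14]. Our first step is a version of the fluctuation lemma of Hirsch, Hanisch and Gabriel [10], proved by a crossing argument of the kind that Blum [5] used for scalar stochastic approximation. Tsitsiklis [13] used sample path arguments to handle uncoordinated gains for contractive and monotone iterations. What we add is the reduction to two properties of the limit set, and the use of the iterates' own lower limits in place of precomputed bottleneck levels.

Section 1.1 fixes the notation, and Section 2 recalls max-min fairness. Section 3 explains the idea on a single link. The algorithm and the theorem are stated in Section 4, and the proof is completed in Section 5. Section 6 contains some remarks, and the Appendix settles a point of measurability in the hypotheses of [1].

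### 1.1 Model and Notation

We keep the symbols of [1] where possible.

- $\mathcal S$ and $\mathcal L$ are the finite sets of sessions and links.
- $\mathcal L_s$ is the nonempty route of session $s$, and $\mathcal S_l$ is the set of sessions using link $l$.
- $\mu_s\ge 0$ is the rate guaranteed to session $s$.
- $C_l$ is the capacity to be shared at link $l$, for example a fraction of its mean available capacity.
- $Q=\prod_l\,[0,C_l^{max}]$ is the bounded box in which the LCP vector is kept.
- $[v]_a^b=\min(b,\max(v,a))$.

An LCP vector $y$ produces the session rates and link flows

$$\rho_s(y)=\max\Big(\mu_s,\ \min_{j\in\mathcal L_s}y_j\Big),\qquad f_l(y)=\sum_{s\in\mathcal S_l}\rho_s(y).$$

These functions are Lipschitz, and nondecreasing in every coordinate.

## 2 Max-Min Fairness with Minimum Rates

**Definition 2.1** *A rate vector $r$ is* **feasible** *if $r_s\ge\mu_s$ for every session $s$ and $\sum_{s\in\mathcal S_l}r_s\le C_l$ for every link $l$.*

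Throughout, we assume that the guarantees can be met:

$$\sum_{s\in\mathcal S_l}\mu_s\le C_l\qquad\text{for all } l\in\mathcal L. \tag{1}$$

**Definition 2.2** *A feasible vector $r^*$ is* **max-min fair** *if, whenever $r$ is feasible and $r_u>r_u^*$ for a session $u$, there is a session $v$ with $r_v<r_v^*\le r_u^*$.*

Such a vector exists, by a classical argument. Take a feasible vector whose increasing rearrangement is lexicographically largest. A small step towards any $r$ violating the definition would make it larger still. From now on $r^*$ denotes a max-min fair vector. We use nothing about it except Definition 2.2.

## 3 Motivating the Use of Limit Points

This section is for orientation only. Consider one link, ignore truncation, and let $\underline\eta$ and $\overline\eta$ be the lower and upper limits of its LCP. If the link were overloaded at $\overline\eta$, the LCP would be pushed down near that value and could not keep returning to it. The same reasoning at $\underline\eta$ gives

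$$f(\overline\eta)\le C\le f(\underline\eta).$$

Each rate is nondecreasing in the LCP, so it takes the same value at $\underline\eta$ and $\overline\eta$. Hence the rates converge.

In a network the two inequalities hold at limit points whose other coordinates are unknown. However, every limit point dominates the vector of coordinatewise lower limits. Comparison with this one vector will be enough.

## 4 The Asynchronous Stochastic Approximation Algorithm

### 4.1 The Assumptions

Updates are numbered by ticks $k=0,1,\dots$, and $\psi_k$ is the random link that updates at tick $k$. Link $l$ uses the gain $a(l,i)$ at its $i$th update. Its gain at tick $k$ is therefore

$$\alpha_l(k)=a\Big(l,\ \sum_{i=0}^k I\{\psi_i=l\}\Big)\,I\{\psi_k=l\}.$$

Let $\eta(k)$ be the LCP vector, with arbitrary initial values in $Q$ for $k\le0$. The rates of session $s$ as seen at link $l$ and at its source are

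$$r_{sl}(k)=\max\Big(\mu_s,\min_{j\in\mathcal L_s}\eta_j(k-\tau^s_{lj}(k))\Big),\qquad r_s(k)=\max\Big(\mu_s,\min_{j\in\mathcal L_s}\eta_j(k-\tau^s_{j}(k))\Big),$$

where the delays may be random.

**Assumption 4.1** *Almost surely, every link updates infinitely often.*

**Assumption 4.2** *All delays lie in $\{0,\dots,D-1\}$ for some finite $D$.*

**Assumption 4.3** *Link $l$ measures the capacity $C_l(k)=C_l+\omega_l(k)+\beta_l(k)$, where $\beta_l(k)\to0$ almost surely and $|\omega_l(k)|\le K$ for a constant $K$. There is a filtration $(\mathcal F_k)$ such that $\psi_k$ is $\mathcal F_k$-measurable, $\omega_l(k)$ is $\mathcal F_{k+1}$-measurable, and $E(\omega_l(k)\mid\mathcal F_k)=0$.*

**Assumption 4.4** *The gains $a(l,i)$ are nonnegative constants, with $\sum_i a(l,i)=\infty$ and $\sum_i a(l,i)^2<\infty$ for every $l$.*

**Assumption 4.5** *For every $s\in\mathcal S$ and $l\in\mathcal L_s$, we have $r_s^*\le\max(\mu_s,C_l^{max})$.*

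Two conditions that are implicit in [1] have been written out here. One is the bound on the delays to the sources, which is discussed in Section 6 of that paper. The other is Assumption 4.5, since [1] does not specify the truncation levels. It holds whenever $C_l^{max}\ge C_l$ for all $l$. It is also necessary for convergence to $r^*$, because $r_s(k)$ never exceeds $\max(\mu_s,C_l^{max})$.

### 4.2 The Update and the Convergence Theorem

The iteration of [1] is

$$\eta_l(k+1)=\Big[\eta_l(k)+\alpha_l(k)\Big(C_l(k)-\sum_{s\in\mathcal S_l}r_{sl}(k)\Big)\Big]_0^{C_l^{max}}. \tag{2}$$

**Theorem 4.1** *Under (1) and Assumptions 4.1–4.5, almost surely*

$$\lim_{k\to\infty}r_s(k)=r_s^*\qquad\text{for all } s\in\mathcal S.$$

*If, in addition, $\rho(y)=r^*$ has only one solution $\eta^*$ in $Q$, then $\eta(k)\to\eta^*$ almost surely.*

This contains Theorem 4.1 of [1]. That theorem also asks for strict inequality in (1), a positive frequency of updates at every link, limits for the ratios of the links' cumulative gains, and uniqueness of $\eta^*$.

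We begin the proof by disposing of the noise and the delays. The partial sums of $\sum_k\alpha_l(k)\omega_l(k)$ form a martingale with second moments at most $K^2\sum_i a(l,i)^2$. A martingale bounded in $L^2$ converges almost surely [8, Section 4.4]. Fix a sample path on which these series converge and the almost sure statements in the assumptions hold. The rest of the proof is deterministic.

On this path $\alpha_l(k)\to0$, and the factor that multiplies it in (2) is bounded. Thus, for every $l$,

$$\sum_k\alpha_l(k)=\infty,\qquad \sum_k\alpha_l(k)\omega_l(k)\ \text{converges},\qquad \eta_l(k+1)-\eta_l(k)\to0. \tag{3}$$

Since the delays are bounded, the last of these statements gives

$$r_{sl}(k)-\rho_s(\eta(k))\to0,\qquad r_s(k)-\rho_s(\eta(k))\to0. \tag{4}$$

We can therefore write (2) as

$$\eta_l(k+1)=\big[\eta_l(k)+\alpha_l(k)\big(h_l(k)+\omega_l(k)\big)\big]_0^{C_l^{max}}, \tag{5}$$

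where $h_l(k)=C_l-f_l(\eta(k))+o(1)$.

## 5 Limit Points of the Link Control Parameters

We do not need the differential equation of [1], but its convergence (Theorem 5.1 there) comes out of the same argument. For constants $\gamma_l>0$, the equation is

$$\dot\eta_l(t)=\lim_{\Delta\downarrow0}\frac{\big[\eta_l(t)+\Delta\gamma_l\big(C_l-f_l(\eta(t))\big)\big]_0^{C_l^{max}}-\eta_l(t)}{\Delta},\qquad l\in\mathcal L. \tag{6}$$

A solution is a locally absolutely continuous map $\eta:[0,\infty)\to Q$ that satisfies (6) almost everywhere.

**Theorem 5.1** *Under (1) and Assumption 4.5, every solution of (6) satisfies $\rho(\eta(t))\to r^*$. If, in addition, $\rho(y)=r^*$ has only one solution $\eta^*$ in $Q$, then $\eta(t)\to\eta^*$.*

Let $\Omega$ be the set of limit points of $\eta(k)$ on our fixed sample path, or of a solution $\eta(t)$ as $t\to\infty$. In either case $\Omega$ is a nonempty compact subset of $Q$.

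### 5.1 Two Properties of the Limit Set

**Lemma 5.1** *The set $\Omega$ has the following properties.*

*(i) For every nonempty $B\subseteq\mathcal L$, some maximiser $y$ of $\min_{j\in B}y_j$ over $\Omega$ satisfies $f_l(y)\le C_l$ for at least one $l\in B$.*

*(ii) For every link $l$, some minimiser $y$ of $y_l$ over $\Omega$ satisfies $f_l(y)\ge C_l$ or $y_l=C_l^{max}$.*

**Proof:** Consider first the iteration. Put $z(k)=\min_{j\in B}\eta_j(k)$ and $b=\limsup_k z(k)$, so that $b$ is the maximum in (i). Using only (3) and (5), we show:

$(\ast)$ *If $b>0$, there are $l\in B$ and ticks $k_i\to\infty$ with $z(k_i)\to b$ and $\liminf_i h_l(k_i)\ge0$.*

Suppose not. Since $B$ is finite, there is then a $\delta\in(0,b)$ such that, for all large $k$,

$$z(k)>b-\delta\quad\Longrightarrow\quad h_l(k)\le-\delta\ \text{ for all } l\in B. \tag{7}$$

Call a tick $k$ *low* if $z(k)\le b-\delta$. If $m$ is large and none of $m,\dots,n$ is low, then no LCP in $B$ is truncated at $0$ between these ticks. Truncation at the top can only lower an LCP. Hence, for every $l\in B$,

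$$\eta_l(n)\le\eta_l(m)-\delta\sum_{k=m}^{n-1}\alpha_l(k)+\sum_{k=m}^{n-1}\alpha_l(k)\omega_l(k). \tag{8}$$

For fixed $m$, the right side tends to $-\infty$ as $n\to\infty$. So infinitely many ticks are low.

Now let $n$ be a large tick that is not low, and let $m-1$ be the last low tick before it. Choose $l\in B$ with $\eta_l(m-1)\le b-\delta$. As $n\to\infty$ we have $m\to\infty$. By (3), $\eta_l(m)\le b-\delta+o(1)$, and the last sum in (8) is $o(1)$. Thus $z(n)\le\eta_l(n)\le b-\delta+o(1)$. This contradicts the definition of $b$, and proves $(\ast)$.

If $b>0$, any limit point $y$ of $\eta(k_i)$ satisfies (i). If $b=0$, any $y\in\Omega$ has $y_l=0$ for some $l\in B$, and then $f_l(y)=\sum_{s\in\mathcal S_l}\mu_s\le C_l$ by (1).

For (ii), note that $C_l^{max}-\eta_l(k)$ obeys (3) and (5) with $-h_l$ and $-\omega_l$ in place of $h_l$ and $\omega_l$. If its upper limit is $0$, then $y_l=C_l^{max}$ throughout $\Omega$. Otherwise, apply $(\ast)$ to this single sequence. We obtain ticks with $\eta_l(k_i)\to\liminf_k\eta_l(k)$ and $\limsup_i h_l(k_i)\le0$, and any limit point of $\eta(k_i)$ satisfies (ii).

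For a solution of (6), use the same proof with $h_l(t)=C_l-f_l(\eta(t))$. If no time in $(m,n]$ is low, then (6) and (7) give $\eta_l(n)\le\eta_l(m)-\delta\gamma_l(n-m)$ in place of (8). In the next step, take $m$ itself to be the last low time before $n$, which exists by continuity. □

### 5.2 Proving Theorems 4.1 and 5.1

The dynamics play no further part.

**Lemma 5.2** *Let Assumption 4.5 hold, and let $\Omega\subseteq Q$ be any nonempty compact set with properties (i) and (ii). Then $\rho(y)=r^*$ for every $y\in\Omega$.*

**Proof:** Put $x_l=\min_{y\in\Omega}y_l$ and $R=\rho(x)$. Interchanging two minima gives

$$R_u=\min_{y\in\Omega}\rho_u(y)\qquad\text{for all }u\in\mathcal S. \tag{9}$$

The vector $R$ is feasible, because (i) with $B=\{l\}$ gives a point $y\in\Omega$ with $f_l(x)\le f_l(y)\le C_l$.

Call a session $u$ *settled* if $\rho_u=r_u^*$ throughout $\Omega$. In that case $R_u=r_u^*$ by (9). Suppose that some session is unsettled, and choose such a session $s$ with $R_s$ least. Let

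$$B=\{l\in\mathcal L_s:\ x_l\le R_s\}.$$

This set is nonempty, since $R_s=\rho_s(x)$. We obtain a contradiction in three parts.

**Part 1:** *If $u$ uses a link $l\in B$, then $R_u\le r_u^*$.*

Otherwise $R_u>r_u^*\ge\mu_u$, so $R_u\le x_l\le R_s$. Since $R$ is feasible, Definition 2.2 gives a session $v$ with

$$R_v<r_v^*\le r_u^*<R_s.$$

Then $v$ is unsettled, contrary to the choice of $s$.

**Part 2:** *We have $R_s=r_s^*$, and $\sum_{u\in\mathcal S_l}R_u=C_l$ for every $l\in B$.*

Fix $l\in B$. By Part 1, Assumption 4.5 and (9), the number $r_s^*$ and all values of $\rho_s$ on $\Omega$ lie in the interval $[R_s,\ \max(\mu_s,C_l^{max})]$. If $x_l=C_l^{max}$, this interval is a single point and $s$ is settled. So $x_l<C_l^{max}$, and (ii) gives $y\in\Omega$ with $y_l=x_l$ and $f_l(y)\ge C_l$.

Every $u\in\mathcal S_l$ has $\rho_u(y)\le R_u$. Indeed, if $R_u<R_s$ then $u$ is settled, and if $R_u\ge R_s$ then $\rho_u(y)\le\max(\mu_u,x_l)\le R_u$. Together with Part 1, this gives

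$$C_l\le\sum_{u\in\mathcal S_l}\rho_u(y)\le\sum_{u\in\mathcal S_l}R_u\le\sum_{u\in\mathcal S_l}r_u^*\le C_l.$$

Equality holds throughout, and hence term by term. Both claims follow.

**Part 3:** *Session $s$ is settled.*

Now take $y\in\Omega$ and $l\in B$ as in (i). By Part 2,

$$\sum_{u\in\mathcal S_l}\rho_u(y)\le C_l=\sum_{u\in\mathcal S_l}R_u,$$

so (9) forces $\rho_s(y)=R_s$. Hence $y_j\le R_s$ for some $j\in\mathcal L_s$, and $j\in B$ because $x_j\le y_j$. Since $y$ maximises the minimum over $B$, every $y'\in\Omega$ has $\min_{j\in B}y'_j\le R_s$, and so $\rho_s(y')\le R_s$. By (9) and Part 2, $\rho_s=r_s^*$ throughout $\Omega$. This is the required contradiction. □

**Proof of Theorems 4.1 and 5.1:** By Lemmas 5.1 and 5.2, every limit point $y$ of $\eta$ satisfies $\rho(y)=r^*$. Since $Q$ is compact and $\rho$ is continuous, $\rho(\eta)\to r^*$. For the iteration, (4) then gives $r_s(k)\to r_s^*$. If $\eta^*$ is the only solution of $\rho(y)=r^*$ in $Q$, then $\Omega=\{\eta^*\}$, and so $\eta\to\eta^*$. □

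## 6 Final Remarks

Each use of (8) involves the gains of just one link. This is why the links may choose their gains and update times without coordination, subject to Assumptions 4.1–4.4.

Without uniqueness of $\eta^*$, the LCPs need not converge even though the rates do. Take one session with $\mu_s=0$ on two links with $C_l=1$ and $C_l^{max}=4$. (Two identical links are also used in [14] to show that equilibria need not be unique.) Let the links update alternately, without delays, with $a(l,i)=1/(i+1)$, $\omega_1=\omega_2=\beta_1=0$ and $\eta(0)=(1,2)$. Let $\beta_2$ be $\pm1/\log(i+2)$ at the $i$th update of link 2, and $0$ at other ticks. As long as $\eta_2\ge1$, the rate stays at $1$, and $\eta_2$ moves by steps whose sizes are below $1/2$ and have infinite sum. The signs can therefore be chosen so that $\eta_2$ stays in $(1,4)$ and crosses $[2,3]$ infinitely often.

Like the proof in [1], our argument gives no rate of convergence, and it does not cover constant gains.

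## Appendix

**The filtration in Assumption 4.3.** The filtration defined in [1] records the measurement $C_l(k)$ rather than its two random parts. If $\beta_l(k)$ is random, then $\omega_l(k)$ need not be $\mathcal F_{k+1}$-measurable. We check that Assumption 4.3 still holds, for another decomposition of the same measurement.

Put $\omega'_l(k)=E(\omega_l(k)\mid\mathcal F_{k+1})$. This variable is $\mathcal F_{k+1}$-measurable, is bounded by $K$, and has conditional mean zero given $\mathcal F_k$. Let

$$Y_k=\omega_l(k)-[C_l(k)-C_l]_{-K}^{K}.$$

Then $|Y_k|\le\min(|\beta_l(k)|,2K)$. The dominated convergence theorem for conditional expectations [8, Section 4.6] says that if uniformly bounded variables $Y_k$ tend to $0$ almost surely, then so do $E(Y_k\mid\mathcal F_{k+1})$. Since $C_l(k)$ is $\mathcal F_{k+1}$-measurable,

$$\omega_l(k)-\omega_l'(k)=Y_k-E(Y_k\mid\mathcal F_{k+1})\to0\qquad\text{almost surely}.$$

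We may therefore replace $\omega_l$ by $\omega_l'$ and add the difference to $\beta_l$. □
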